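# One Stackelberg Game Tracks Every Equilibrium of a Patient Stochastic Fisher Market

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equilibria of a one-shot Fisher market with concave homogeneous utilities solve a min-max problem. Goktas, Zhao, and Greenwald proposed that the same holds when the market is stochastic and buyers can save. We show that their game does not have this property, and we prove an asymptotic characterization by a different game. We consider finitely many price-taking buyers with concave utilities that are homogeneous of degree one. Tastes, supplies, and positive incomes follow a finite ergodic Markov chain. Savings start at zero and earn no interest, and the discount factor is $1-\delta$. We construct a zero-sum stochastic Stackelberg game, equivalent to a concave dynamic program, with a recursive Stackelberg equilibrium that tracks *every* competitive equilibrium as $\delta\to0$, including those that depend on history or on sunspots. Equilibrium marginal utilities of money differ from their static Eisenberg–Gale values by $O(\delta^{1/3})$ in discounted mean, which is tight under nondegenerate aggregate risk. The game predicts them with an error that is smaller by a power of $\delta$. With linear utilities the same holds for prices. In smooth markets the game also predicts spending, savings, and the welfare loss. Along the way, we show that every equilibrium loses an $O(\delta^{2/3})$ fraction of the optimal Nash welfare, and that this exponent is tight.

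---

Much of the algorithmic theory of Fisher markets rests on one fact. When utilities are concave and homogeneous, competitive equilibria solve the Eisenberg–Gale convex program [3, 4], or equivalently a min-max Stackelberg game between an auctioneer and the buyers [2]. Efficiency, uniqueness of equilibrium utilities, and many algorithms follow.

Goktas, Zhao, and Greenwald [1] sought a dynamic version of this fact. They introduced **stochastic Fisher markets with savings**, in which the market changes randomly and buyers carry money forward. They also proposed a zero-sum stochastic Stackelberg game whose **recursive Stackelberg equilibria (recSE)** were to be equilibria of the market. That correspondence fails, even with one buyer and one good (Remark 1).

There are reasons to doubt that any single game could describe these markets. Buyers cannot borrow or insure, so the welfare theorems do not apply. Each buyer's savings depend on forecasts of future prices, which depend on everyone else's savings. In other incomplete markets, equilibria that are recursive in the shock and the wealth distribution need not exist [12].

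In this paper, we show that such a game exists in the limit of patient buyers. Write the discount factor as $1-\delta$. Our results assume concave degree-one homogeneous utilities, finitely many exogenous ergodic shocks, positive incomes, no initial savings, and no interest (Assumption 1). Errors are discounted averages over time, and every bound holds for all equilibria.

1. **The static approximation (Theorems 1 and 2).** Marginal utilities of money are within $O(\delta^{1/3})$ of their values in a static Eisenberg–Gale program. Savings are $O(\delta^{-1/3})$, and the welfare loss is $O(\delta^{2/3})$. Under explicit nondegeneracy conditions, each order is exact.
2. **The Stackelberg characterization (Theorem 5, our main result).** A recSE of the game (7), run on the same shocks, predicts the marginal utilities of money within $O(\delta^{1/3+1/210})$. It therefore captures the fluctuations that the static program misses. No differentiability or substitutability is needed, so linear, Cobb–Douglas, and Leontief utilities are all covered. In smooth markets, the game also predicts spending within $O(\delta^{5/12})$, savings within $O(\delta^{-1/4})$, and the welfare loss within $O(\delta^{3/4})$.

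Thus, to leading order, the fluctuations of marginal utilities are the same in all equilibria. They are free of sunspots and are generated by one stationary policy on shocks and budgets.

**Related Work.** Later work on the model of [1] develops first-order methods for convex-concave Markov Stackelberg games [5] and studies Markov economies through many-player pseudo-games [6]. Our stage payoff adds to that of [1] an entropy term of the kind found in Shmyrev's program for one-shot markets [7, 8].

Bewley [9] showed that a single patient consumer facing stationary prices has a nearly constant marginal utility of money. The closest equilibrium result is due to Levine and Zame [10]. They show that incompleteness has little effect on patient traders in one-good economies with a riskless bond and no aggregate risk. With aggregate risk they require a common CRRA utility and suitable assets, and they give counterexamples with several goods (see also [11]). We allow many goods, heterogeneous tastes, and aggregate risk, and rely instead on homogeneity and on incomes paid in money. We obtain the exact rate and the leading correction to the limit. General existence theorems for Markov equilibria enlarge the state space [13] and do not compare different equilibria.

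Rates of convergence to efficiency are known for designed mechanisms without money [14, 15] and for approximate equilibria of artificial currency mechanisms [16]. Static Fisher equilibria arise as limits of pacing dynamics [17], and karma economies have been analyzed with budgets that hold only on average [18]. We study exact equilibria in which every budget constraint holds in every period.

Cube-root scalings are familiar from single-controller problems in cash management [19] and queueing [20]. Our welfare bound uses a deviation argument in the style of the price of anarchy literature [21]. The proof of Theorem 5 starts from a monotonicity argument like that of Lasry and Lions [22]. Here that argument leaves a remainder which could be as large as the quantity being estimated, and most of our work goes into showing that it is smaller.

## 1 Preliminaries

**Notation.** We write $|\cdot|$ for the $\ell_1$ norm and $\mathbf 1$ for the vector of ones. Products, quotients, and exponentials of vectors are coordinatewise, and a dot denotes the inner product. The projection of a real number $y$ onto $[-r,r]$ is $[y]_r$. The discount factor is $\gamma\in(0,1)$, and
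$$\delta=1-\gamma,\qquad \eta=\delta^{1/3},\qquad \langle X\rangle=\langle X_t\rangle=\delta\,\mathbb E\sum_{t\ge0}\gamma^tX_t .$$
Positive constants $c,C$ may change from line to line. They depend on the market, but not on $\delta$, the initial shock, or the equilibrium. Estimates involving them are asserted for $\delta$ below a threshold that depends only on the market.

A **stochastic Fisher market with savings** has $n$ buyers, $m$ goods, and a shock process $(z_t)_{t\ge0}$. A shock $z$ determines supplies $q(z)$, incomes $w(z)$, and utilities $u_i(\cdot,z):\mathbb R^m_+\to\mathbb R_+$. We abbreviate $w(z_t)$ to $w_t$, and likewise for other functions of the shock. Throughout, we assume:

**Assumption 1.**

1. The shocks form an irreducible aperiodic Markov chain on a finite set, with transition matrix $P$ and stationary law $\pi$.
2. All supplies and incomes are strictly positive.
3. Each $u_i(\cdot,z)$ is continuous, concave, and homogeneous of degree one, and $u_i(q(z),z)>0$.
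4. Savings start at $a_{-1}=0$ and earn no interest.

Such utilities are superadditive, and hence nondecreasing. Let $\underline u$ and $\overline u$ be the least and greatest values of $u_i(q(z),z)$, and let $\underline w$ be the least income.

Public information is any filtration $(\mathcal F_t)$ with respect to which $(z_t)$ is Markov with transition matrix $P$. It may contain sunspots. We write $\mathbb E_t$ for expectation given $\mathcal F_t$.

**Definition 1.** A **competitive equilibrium (CE)** consists of adapted nonnegative prices $p_t$, bundles $x_{it}$, and savings $a_{it}$ such that:

1. Taking prices as given, buyer $i$ maximizes $\langle u_i(x_{it},z_t)\rangle$ over adapted nonnegative plans with $p_t\cdot x_{it}+a_{it}\le b_{it}$, where $b_t=a_{t-1}+w_t$.
2. Markets clear: $\sum_ix_{it}\le q_t$, with equality for every good whose price is positive.

Any recursive competitive equilibrium with price-taking buyers generates a CE. We write $u_{it}=u_i(x_{it},z_t)$ for utility and $s_t=b_t-a_t$ for spending.

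**The static benchmark.** Define the compact convex set of feasible utilities and its support function by
$$\mathcal U(z)=\Big\{u\in\mathbb R^n_+:\ u_i\le u_i(x_i,z)\text{ for some bundles with }\textstyle\sum_i x_i\le q(z)\Big\},\qquad h(z,\beta)=\max_{u\in\mathcal U(z)}\beta\cdot u .$$
Let $\bar w_i=\sum_z\pi(z)w_i(z)$. Fix a solution $u^*$ of the Eisenberg–Gale program
$$\max\Big\{\sum_i\bar w_i\log\sum_z\pi(z)u_i(z)\ :\ u(z)\in\mathcal U(z)\text{ for all }z\Big\}.$$
Buyer $i$'s static utility per unit of money is $\lambda_i^*=\sum_z\pi(z)u_i^*(z)/\bar w_i$. **We choose units of money and utility so that $|\bar w|=1$ and $\lambda^*=\mathbf 1$.** Then $u_i^*$ has mean $\bar w_i$ under $\pi$, and the first-order conditions give $|u^*(z)|=h(z,\mathbf 1)$.

The **Nash welfare** of an allocation process is $\prod_i(\langle u_i\rangle/\bar w_i)^{\bar w_i}$. Its **welfare loss** is $L=\langle|u_t^*|-|u_t|\rangle\ge0$.

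The market is **smooth** if, for every $z$, the function $h(z,\cdot)$ is twice continuously differentiable near $\mathbf 1$ and $u^*(z)$ is strictly positive. A function $\xi$ of the shock with mean zero under $\pi$ is **nondegenerate** if $\lim_T\operatorname{Var}(\sum_{t<T}\xi_t)/T>0$. For i.i.d. shocks this just means $\xi\neq0$.

**Mathematical Preliminaries.** For an adapted process $\nu$, let $D\nu_t=\nu_t-\gamma\mathbb E_t\nu_{t+1}$. If $\nu$ and $\phi$ are adapted, grow at most polynomially, and $\phi_{-1}=0$, then summation by parts gives
$$\langle\nu_t(\phi_t-\phi_{t-1})\rangle=\langle\phi_t\,D\nu_t\rangle. \tag{1}$$
We use two shift estimates without comment. For bounded $X$, we have $|\langle X_{t+k}\rangle-\langle X_t\rangle|\le2k\delta\|X\|_\infty$. For nonnegative $X$, we have $\langle X_{t+k}\rangle\le\gamma^{-k}\langle X_t\rangle$.

Let $\tau=1+\sum_{k\ge0}\max_z|P^k(z,\cdot)-\pi|$, a measure of the mixing time. For any function $\varphi$ of the shock, $\langle\varphi\rangle$ is within $\tau\delta\|\varphi\|_\infty$ of its mean under $\pi$. If that mean is zero, then $\chi=\sum_{k\ge0}P^k\varphi$ satisfies $\|\chi\|_\infty\le\tau\|\varphi\|_\infty$ and $\varphi_t=\chi_t-\mathbb E_t\chi_{t+1}$. For bounded adapted $\psi$, it follows that
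$$\langle\psi_t\varphi_t\rangle=\langle\psi_t\chi_t-\psi_{t+1}\chi_{t+1}\rangle+\langle(\psi_{t+1}-\psi_t)\chi_{t+1}\rangle,$$
and so
$$|\langle\psi_t\varphi_t\rangle|\le\tau\|\varphi\|_\infty\big(2\delta\|\psi\|_\infty+\langle|\psi_{t+1}-\psi_t|\rangle\big). \tag{2}$$

Finally, suppose that $\lambda$ is strictly positive and $u$ maximizes $\sum_iu_i/\lambda_i$ over $\mathcal U(z)$. Take an allocation $(x_i)$ attaining $u$, and let $p$ be Lagrange multipliers for the supply constraints. Then markets clear and $x_i$ maximizes $u_i(x,z)/\lambda_i-p\cdot x$. By homogeneity,
$$u_i(x,z)\le\lambda_i\,p\cdot x\ \text{ for all }x\ge0,\quad\text{with equality at }x_i. \tag{3}$$
We call $p$ **supporting prices**.

## 2 Properties of Competitive Equilibrium

In this section, we determine how far equilibria lie from the static benchmark. Omitted proofs appear in the appendix. The first lemma gives the standard optimality conditions, together with bounds that are uniform in $\delta$.

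**Lemma 1.** *A CE exists. Every CE has an adapted process $\lambda_t\in\mathbb R^n$ of **marginal utilities of money** such that, almost surely:*

- *(a) condition (3) holds for $(\lambda_t,p_t,x_{it})$, with $p_t\cdot x_{it}=s_{it}$, so that $u_t=\lambda_ts_t$;*
- *(b) $u_t$ maximizes $\sum_iu_i/\lambda_{it}$ over $\mathcal U(z_t)$;*
- *(c) $D\lambda_t\ge0$ and $a_t\cdot D\lambda_t=0$;*
- *(d) $c\le\lambda_{it}\le C$ and $s_{it}\le C$.*

These marginal utilities determine the price level $p_t\cdot q_t=h(z_t,1/\lambda_t)$. With linear utilities $u_i(x,z)=\sum_j\theta_{ij}(z)x_j$, they determine every price:
$$p_{jt}=\max_i\theta_{ij}(z_t)/\lambda_{it}. \tag{4}$$

Condition (c) forces marginal utilities to move slowly, especially near their static values.

**Lemma 2.** *Let $y$ be a scalar adapted process with $0\le1+y\le\Lambda$ and $D(1+y)\ge0$. For all $r>0$ and $k\ge1$,*
$$\big\langle([y_{t+k}]_r-[y_t]_r)^2\big\rangle\le12\Lambda\,rk\delta .$$

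Let $M=\max_{i,z}\max\{w_i(z),u_i^*(z)\}/\bar w_i$. This is the largest ratio of a buyer's peak income or peak static spending to its mean.

**Theorem 1.** *There is an absolute constant $C_0$ such that, for every $\gamma\in(0,1)$, the Nash welfare of every CE is at least $1-C_0M^{7/3}(\tau\delta)^{2/3}$ times that of any feasible allocation process. Moreover, every CE satisfies*
$$L\le C\eta^2,\qquad\langle|\lambda-\mathbf 1|^2\rangle\le C\eta^2,\qquad\langle|a|\rangle\le C/\eta . \tag{5}$$

The exponent reflects a tradeoff. A cash buffer of size $B$ costs about $\delta B$ in delayed spending. Keeping it in range requires spending adjustments of size $1/B$, which cost about $1/B^2$. The next theorem shows that no equilibrium escapes this tradeoff.

**Theorem 2.**

1. *If $|w|-|u^*|$ is nondegenerate, then every CE satisfies*
$$\big\langle\big|p_t\cdot q_t-|u_t^*|\big|\big\rangle\ge c\eta,\qquad\langle|\lambda-\mathbf 1|\rangle\ge c\eta,\qquad\langle|a|\rangle\ge c/\eta . \tag{6}$$
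2. *Suppose that the market is smooth, each Hessian $\nabla^2h(z,\mathbf 1)$ has rank $n-1$, and $(w_1-u_1^*)/\bar w_1-(w_2-u_2^*)/\bar w_2$ is nondegenerate. Then every CE has $L\ge c\eta^2$, and its Nash welfare is at most $1-c\eta^2$ times the optimum.*

For example, take two goods in unit supply and two buyers with utilities $x_1^{2/3}x_2^{1/3}$ and $x_1^{1/3}x_2^{2/3}$. Let incomes be nonconstant and i.i.d. across buyers and time. Near $\mathbf 1$, the function $h$ is proportional to $\beta_1^2/\beta_2+\beta_2^2/\beta_1$, so both parts apply.

## 3 A Stackelberg Game and Its Optimality Conditions

We now define the game. Its states are pairs $(z,b)$ with $b\ge w(z)$. The leader chooses prices, and the follower then chooses affordable bundles and savings for all buyers. The Bellman equation is
$$V(z,b)=\min_{p\ge0}\ \max_{\substack{x_i,\,a_i\ge0\\ p\cdot x_i+a_i\le b_i}}\Big\{p\cdot q(z)+\sum_i(b_i-a_i)\Big(1+\log\frac{u_i(x_i,z)}{\lambda_i^*(b_i-a_i)}\Big)+\gamma\,\mathbb E\,V\big(z',a+w(z')\big)\Big\}, \tag{7}$$
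where $z'\sim P(z,\cdot)$. A summand is zero when $a_i=b_i$, and the inner maximum is read as a supremum when it is not attained. We display $\lambda_i^*$, which is one in our units, to show that the game does not depend on the scale of utilities. A **recSE** is a stationary policy profile that solves this min-max problem at every state.

**Remark 1.** The game in [1] has $(b_i-a_i)\log u_i(x_i,z)$ in place of our summand. Consider one buyer with income $1$, one good in unit supply, and unnormalized utility $e^{-2}x$. The only CE has price $1$ and no savings, by (13) below with $\tilde s=w$. Along this path, the follower in [1] earns $-1$ per period. By spending $1/2$ in each period, the follower would earn at least $\min_p\{p+\frac12\log(e^{-2}/(2p))\}=-1/2$ per period against any leader. So the CE is not a Stackelberg equilibrium outcome of that game.

**Theorem 3.** *Equation (7) has a unique bounded solution $V$, which is concave and differentiable in $b$. The game has a recSE in which markets clear at every state and the following holds. Mark its path with hats, and set*
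$$\mu_t=\nabla_bV(z_t,\hat b_t),\qquad y_t=\mu_t-\mathbf 1,\qquad\hat\lambda_t=e^{y_t}.$$
*From any initial state, the path satisfies (a), (b), and (d) of Lemma 1 with $\hat\lambda$ in place of $\lambda$. In addition, $0\le\mu_{it}\le C$ and*
$$D\mu_t\ge0,\qquad\hat a_t\cdot D\mu_t=0. \tag{8}$$

The game therefore satisfies all the equilibrium conditions but one: the Euler condition (c) holds for $\mathbf 1+\log\hat\lambda$ instead of $\hat\lambda$. From now on, we fix such a recSE and start it with $\hat a_{-1}=0$.

The two Euler conditions agree to first order near $\mathbf 1$. They can differ substantially when, for instance, a buyer runs out of money. A second-moment bound like (5) would allow such events to occur with frequency $\eta^2$, which is enough to affect the leading order. Our main technical estimate shows that in the game they are rarer.

**Theorem 4.** *The path of the game satisfies $\langle|y|^2\rangle\le C\eta^2$ and $\langle|\hat a|\rangle\le C/\eta$. For every buyer $i$ and every $r>0$,*
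$$\big\langle y_i^2\,1\{|y_i|>r\}\big\rangle\le C\eta^2\sqrt{\eta/r}. \tag{9}$$

The proof uses the concavity of $V$, which has no counterpart in an arbitrary CE. The comparison below needs this tail bound only for the game.

## 4 Recursive Approximation of Market Equilibrium

**Theorem 5 (Main theorem).** *Under Assumption 1, take any CE, and run the recSE of Theorem 3 on the same shocks.*

1. *We have $\langle|\lambda-\hat\lambda|\rangle\le C\delta^{1/3+1/210}$. If utilities are linear, then also $\langle|p-\hat p|\rangle\le C\delta^{1/3+1/210}$.*
2. *If the market is smooth, then*
$$\big\langle|\lambda-\hat\lambda|^2+|s-\hat s|^2\big\rangle\le C\delta^{5/6},\qquad\langle|a-\hat a|\rangle\le C\delta^{-1/4},\qquad|L-\hat L|\le C\delta^{3/4}.$$

Each error is smaller, by a power of $\delta$, than the corresponding scale in Theorems 1 and 2. The path of the game depends only on the shocks, so the same bounds hold between any two equilibria driven by those shocks.

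*Proof.* Let $v=\lambda-\mathbf 1$.

**Step 1: a monotonicity inequality.** Property (b) for both paths gives $(1/\lambda-1/\hat\lambda)\cdot(u-\hat u)\ge0$. Substitute $u=\lambda s$ and $\hat u=\hat\lambda\hat s$, and write $\rho=\lambda/\hat\lambda$. The inequality becomes
$$\sum_i\hat s_i\frac{(\rho_i-1)^2}{\rho_i}\le\sum_i(\rho_i-1)(\hat s_i-s_i).$$
We have $\rho_i-1=(\lambda_i-\mu_i)+R(v_i,y_i)$, where
$$R(v,y)=v(e^{-y}-1)+(e^{-y}-1+y).$$
On bounded sets, $|R(v,y)|\le C|y|(|v|+|y|)$. Since $\hat s-s$ is the increment of $a-\hat a$, equations (1) and (8) and property (c) give
$$\langle(\lambda-\mu)\cdot(\hat s-s)\rangle=-\langle a\cdot D\mu+\hat a\cdot D\lambda\rangle.$$
Hence
$$c\sum_i\langle\hat s_i(\lambda_i-\hat\lambda_i)^2\rangle+\langle a\cdot D\mu+\hat a\cdot D\lambda\rangle\le\sum_i\langle R(v_i,y_i)(\hat s_i-s_i)\rangle . \tag{10}$$
Both terms on the left are nonnegative. Without smoothness, $\hat s-s$ need not be small in any given period, so we average it over time.

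**Step 2: averaging.** Fix a buyer and drop the index until Step 5. Let $\psi$ be bounded, and let $N=\lceil\eta^{-4/3}\rceil$. The process $w_t-s_t=a_t-a_{t-1}$ is bounded. Shift time by $k$ and average over $k=1,\dots,N$ to get
$$\langle\psi(w-s)\rangle=\frac1N\langle\psi_t(a_{t+N}-a_t)\rangle+O\Big(N\delta\|\psi\|_\infty+\max_{k\le N}\langle|\psi_{t+k}-\psi_t|\rangle\Big).$$
By (5), the first term is $O(\|\psi\|_\infty\eta^{1/3})$. The same argument applies to $\hat s$, by Theorem 4.

Set $A=\eta^{-1/7}$ and $r=A\eta$. Suppose that $\psi=\Phi([v]_r,[y]_r)$, where $\Phi$ is 1-Lipschitz on $[-r,r]^2$ and vanishes at the origin. Then $\|\psi\|_\infty\le2r$, and Lemma 2 bounds the maximum above by $C\sqrt{rN\delta}$. Therefore
$$|\langle\psi(w-s)\rangle|+|\langle\psi(w-\hat s)\rangle|\le CA\eta^{4/3}. \tag{11}$$

**Step 3: the remainder.** The function $R$ is $Cr$-Lipschitz on $[-r,r]^2$. By (11),
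$$|\langle R([v]_r,[y]_r)(\hat s-s)\rangle|\le CA^2\eta^{7/3}=C\eta^{2+1/21}.$$
Truncation changes $R$ only on the event $\mathcal B=\{\max(|v|,|y|)>r\}$, and $\langle1_{\mathcal B}\rangle\le C/A^2$ by Chebyshev's inequality. Split according to whether $|y|$ exceeds $A^{4/5}\eta$, and use (9). This gives $\langle y^21_{\mathcal B}\rangle\le C\eta^2A^{-2/5}$. By Cauchy–Schwarz, the truncation error is at most
$$C\langle|y|(|v|+|y|)1_{\mathcal B}\rangle\le C\eta^2A^{-1/5}=C\eta^{2+1/35}.$$
These bounds hold for every buyer, so (10) yields $\langle\hat s(\lambda-\hat\lambda)^2\rangle\le C\eta^{2+1/35}$.

**Step 4: removing the weight.** The weight $\hat s$ may vanish, so we use (11) again, with $\psi=|[v]_r-[y]_r|$. Since $\psi\le|v-y|\le|\lambda-\hat\lambda|+Cy^2$,
$$\underline w\langle\psi\rangle\le\langle\hat s\psi\rangle+\langle(w-\hat s)\psi\rangle\le C\eta^{1+1/70}+C\eta^2+CA\eta^{4/3}.$$
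Also $|\lambda-\hat\lambda|\le\psi+(v^2+y^2)/r+Cy^2$, and the last two terms average to $O(\eta/A)$. Thus $\langle|\lambda-\hat\lambda|\rangle\le C\eta^{1+1/70}$. For linear utilities, (4) holds on both paths and is Lipschitz on the range given by (d). This proves part 1.

**Step 5: smooth markets.** Return to vector notation, and let $\Delta=|\lambda-\hat\lambda|$. On a fixed neighborhood of $\mathbf 1$, spending equals $\nabla h(z,1/\lambda)/\lambda$, which is Lipschitz and bounded away from zero. Hence, on the event $\{|y|\le r_0\}$, we have $\hat s_i\ge c$ and $|s-\hat s|\le C\Delta$, uniformly over small $r_0$. If $\lambda$ lies outside the neighborhood, the second bound holds because $\Delta\ge c$ and spending is bounded.

On this event, the integrand on the right of (10) is at most $Cr_0\Delta^2+C|y|^2\Delta$. Off the event it is bounded, and this happens with discounted frequency at most $r_0^{-4}\langle|y|^4\rangle$. Fix $r_0$ small and absorb the terms in $\Delta$ on the left. We obtain
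$$\big\langle\Delta^2+|s-\hat s|^2+a\cdot D\mu+\hat a\cdot D\lambda\big\rangle\le C\langle|y|^4\rangle\le C\eta^{5/2}.$$
The last inequality follows from (9), since $\langle y_i^4\rangle=\int_0^C2r\langle y_i^21\{|y_i|>r\}\rangle\,dr$.

For savings, let $d=a_i-\hat a_i$. Since $d^+\le a_i$, equation (1) gives
$$\langle a_iD\mu_i\rangle\ge\langle d^+D\mu_i\rangle=\delta\langle d^+\rangle+\langle y_{it}(d_t^+-d_{t-1}^+)\rangle .$$
The increments of $d^+$ are at most $|s_i-\hat s_i|$ in absolute value, so $\delta\langle d^+\rangle\le C\eta^{9/4}$ by Cauchy–Schwarz. The same argument with $\hat a_i$ and $\lambda_i$ bounds $d^-$. Thus $\langle|a-\hat a|\rangle\le C\eta^{-3/4}$.

Finally, (b) places $|u|-|\hat u|$ between $(\mathbf 1-1/\lambda)\cdot(u-\hat u)$ and $(\mathbf 1-1/\hat\lambda)\cdot(u-\hat u)$. Since $|u-\hat u|\le C(\Delta+|s-\hat s|)$, Cauchy–Schwarz gives $|L-\hat L|\le C\eta^{9/4}$. ∎

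## 5 Conclusion

Under Assumption 1, two optimization problems describe all equilibria of a patient stochastic Fisher market. The Eisenberg–Gale program gives the limit of the marginal utilities of money, and the Stackelberg game (7) gives their leading fluctuations. In smooth markets, the game also gives spending, savings, and the welfare loss.

The description is asymptotic. We show that the game's path is close to every exact equilibrium, and we do not claim that it is itself an equilibrium. The constants in Theorem 5 depend on the market, and we have not optimized its exponents. We leave open the case of random interest rates, which appear in the experiments of [1].

## A Omitted Results and Proofs, Section 2

### Proof of Lemma 1

**Conditions (a)–(c).** Fix a CE and a buyer, and drop the buyer's index. Define
$$\kappa_t=\sup\{u(x,z_t):p_t\cdot x\le1\}>0,\qquad\lambda_t=\operatorname*{ess\,sup}_{\sigma\ge t}\mathbb E_t[\gamma^{\sigma-t}\kappa_\sigma],$$
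where $\sigma$ ranges over bounded stopping times. This Snell envelope satisfies $\lambda_t=\max\{\kappa_t,\gamma\mathbb E_t\lambda_{t+1}\}$.

On any event in $\mathcal F_t$, the buyer can deviate as follows. Keep $b_t$ and each later income in separate accounts, and spend each account at its own stopping time on a nearly best bundle. Optimality, superadditivity, and monotone convergence give
$$\overline u/\delta\ \ge\ \mathbb E_t\sum_{k\ge0}\gamma^ku_{t+k}\ \ge\ \lambda_tb_t+\mathbb E_t\sum_{k\ge1}\gamma^k\lambda_{t+k}w_{t+k}. \tag{12}$$
So $\lambda$ is bounded and $\langle u\rangle\ge\langle\lambda w\rangle$. On the other hand, $u_t\le\lambda_t\,p_t\cdot x_t\le\lambda_ts_t$, while (1) gives $\langle\lambda w\rangle=\langle\lambda s\rangle+\langle aD\lambda\rangle$. Equality must hold throughout, with $aD\lambda=0$. This proves (a) and (c).

For any feasible allocation $(x_i')$, condition (a) and market clearing give
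$$\sum_iu_i(x_i',z_t)/\lambda_{it}\le p_t\cdot q_t=\sum_iu_{it}/\lambda_{it},$$
which is (b).

**Condition (d).** If $a_{it}=0$, then $s_{it}\ge\underline w$ and $\lambda_{it}\le\overline u/\underline w$. Otherwise $\lambda_{it}=\gamma\mathbb E_t\lambda_{i,t+1}$. Taking the supremum, which is finite, shows that $\lambda_{it}\le\overline u/\underline w$ always.

By (b), $|s_t|\ge\underline u/\lambda_{it}$ for every $i$. Together with (12), this gives $|s_t|\ge c\delta|a_t|$. Total savings increase only when $|s_t|<|w_t|$, so $|a_t|\le C/\delta$ by induction. Jensen's inequality and (c) give $\mathbb E_t[1/\lambda_{i,t+k}]\ge\gamma^k/\lambda_{it}$. Hence
$$\frac{\underline u}{(1-\gamma^2)\lambda_{it}}\le\mathbb E_t\sum_{k\ge0}\gamma^k|s_{t+k}|\le|a_{t-1}|+\frac C\delta\le\frac C\delta .$$
Thus $\lambda_{it}\ge c$, and $s_{it}=u_{it}/\lambda_{it}\le C$.

**Existence.** Let $\bar a_t=(t+2)\max_z|w(z)|$. At each finite history of shocks, take variables
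$$u_t\in\mathcal U(z_t),\qquad a_{it}\in[0,\bar a_t],\qquad\lambda_{it}\in[\underline u/\bar a_t,\ 2\overline u/\underline w].$$
Define the deficit $d_{it}=u_{it}/\lambda_{it}+a_{it}-a_{i,t-1}-w_{it}$. Map each point to the set of points whose coordinates $u_t'$, $a_{it}'$, and $\lambda_{it}'$ maximize $\sum_iu_{it}'/\lambda_{it}$, $-a_{it}'D\lambda_{it}$, and $\lambda_{it}'d_{it}$, respectively. This correspondence has nonempty convex values and a closed graph in the product topology. The Kakutani–Fan–Glicksberg theorem gives a fixed point.

If $d_{it}>0$ at the fixed point, then $\lambda_{it}$ is at its upper bound. So $D\lambda_{it}>0$ and $a_{it}=0$, which gives $d_{it}\le\underline w/2-\underline w<0$, a contradiction. Thus all deficits are nonpositive, and induction gives $|u_t/\lambda_t|+|a_t|<\bar a_t$. The upper bounds on savings are therefore slack, and (c) follows.

If $d_{it}<0$, then $\lambda_{it}$ is at its lower bound and $|u_t/\lambda_t|\ge\bar a_t$, again a contradiction. So all deficits vanish. Now take supporting prices at every history. By (3) and (1), any affordable plan gives buyer $i$ at most $\langle\lambda_iw_i\rangle$, and the constructed plan attains this bound. ∎

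### Proof of Lemma 2

Define $f$ by $f(-1)=0$ and $f'(y)=(r-[y]_r)/(2r)\in[0,1]$. Then $0\le f(y_t)\le\Lambda$, and
$$f(y)-f(y')+f'(y)(y'-y)=\frac1{2r}\int_y^{y'}([x]_r-[y]_r)\,dx\ge\frac{([y']_r-[y]_r)^2}{4r}.$$
Apply this with $y=y_t$ and $y'=y_{t+k}$. The first difference averages to at most $2k\delta\Lambda$. The remaining term averages to at most $k\delta\Lambda$, because $\mathbb E_ty_{t+k}-y_t\le(1-\gamma^k)\Lambda$. ∎

### A buffer plan

The next lemma shows that a buyer can nearly finance the static spending pattern without borrowing.

**Lemma 3.** *Let $K=128M^2\tau$ and $B\ge K$. Each buyer $i$ has an adapted plan, not depending on $\delta$, with spending $\tilde s_{it}\in[0,2M\bar w_i]$ and savings $\tilde a_{it}=\tilde a_{i,t-1}+w_{it}-\tilde s_{it}\in[0,B\bar w_i]$, starting from zero, such that for every $\delta\in(0,1)$,*
$$\Big\langle\big(\sqrt{\tilde s_i}-\sqrt{u_i^*}\big)^2\Big\rangle\le M\bar w_i\Big(96\frac{K^2}{B^2}+32K\delta\log\frac{2B}K\Big).$$

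*Proof.* Divide by $\bar w_i$ and drop the index, so that $w$ and $u^*$ lie in $[0,M]$ and have mean one. Let
$$f(x)=-\log(x+K)-\log(B+K-x).$$
On $[0,B]$, we have $|f'|\le1/K$ and $f'^2\le f''\le2f'^2+12/B^2$. The oscillation of $f$ there is at most $\log(2B/K)$.

Write $f_t'$ and $f_t''$ for the derivatives at $\tilde a_{t-1}$. Set
$$d_t=w_t-u_t^*(1+Kf_t')\in[-2M,M],$$
and let $\tilde a_t$ be the projection of $\tilde a_{t-1}+d_t$ onto $[0,B]$. Then $\tilde s_t$ lies between $w_t$ and $u_t^*(1+Kf_t')$, and hence in $[0,2M]$.

Within distance $2M$ of $\tilde a_{t-1}$, we have $f''\le4f_t''$. Projection does not increase $f$. Therefore
$$f(\tilde a_t)-f(\tilde a_{t-1})\le-K(f_t')^2+f_t'(w_t-u_t^*)-K(f_t')^2(u_t^*-1)+8M^2f_t''.$$
By (1), the left side averages to at least $-\delta\log(2B/K)$. The processes $f_t'$ and $K(f_t')^2$ are bounded by $1/K$, and their increments are at most $8Mf_t''$ and $16Mf_t''$. Applying (2) to the two middle terms gives
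$$K\langle(f_t')^2\rangle\le32M^2\tau\langle f_t''\rangle+2\delta\log(2B/K).$$
Since $K=128M^2\tau$ and $f''\le2f'^2+12/B^2$, we conclude that
$$\langle f_t''\rangle\le24/B^2+(8\delta/K)\log(2B/K).$$

If the projection is inactive, then $(\sqrt{\tilde s_t}-\sqrt{u_t^*})^2\le MK^2f_t''$. If it is active, then $\tilde a_{t-1}$ is within $2M$ of an endpoint, so $f_t''\ge1/(2K^2)$. In that case the square is at most $2M\le4MK^2f_t''$. The claim follows. ∎

### Proof of Theorem 1

Let $\theta=(K\delta)^{1/3}$. We prove the Nash welfare ratio $1-126M\theta^2$, so we may assume that $126M\theta^2<1$. Apply Lemma 3 with $B=K/\theta$. Its bound is at most $120M\theta^2\bar w_i$. Also $\langle w_i-\tilde s_i\rangle=\delta\langle\tilde a_i\rangle\le\theta^2\bar w_i$, and both $\langle w_i\rangle$ and $\langle u_i^*\rangle$ are within $\theta^2\bar w_i$ of $\bar w_i$. Expanding the square gives
$$\big\langle\sqrt{\tilde s_iu_i^*}\big\rangle\ge(1-62M\theta^2)\bar w_i .$$

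By Lemma 1 and (1),
$$\langle u_i\rangle=\langle\lambda_iw_i\rangle\ge\langle\lambda_i\tilde s_i\rangle,\qquad\sum_i\langle u_i^*/\lambda_i\rangle\le\langle|s|\rangle=\langle|w|\rangle-\delta\langle|a|\rangle .$$
The first relation and Cauchy–Schwarz give $\langle u_i\rangle\langle u_i^*/\lambda_i\rangle\ge\langle\sqrt{\tilde s_iu_i^*}\rangle^2$. The second and the weighted AM–GM inequality give $\prod_i(\langle u_i^*/\lambda_i\rangle/\bar w_i)^{\bar w_i}\le1+\theta^2$. So the CE has Nash welfare at least $(1-62M\theta^2)^2/(1+\theta^2)$. By AM–GM again, any feasible process has Nash welfare at most $\langle|u^*|\rangle\le1+\theta^2$. This proves the ratio.

Next, sum the first relation over $i$, add the second, and subtract $2\sum_i\langle\sqrt{\tilde s_iu_i^*}\rangle$. For any feasible plans $(\tilde s,\tilde a)$, this yields
$$L+\delta\langle|a|\rangle+\sum_i\Big\langle\big(\sqrt{\lambda_i\tilde s_i}-\sqrt{u_i^*/\lambda_i}\big)^2\Big\rangle\le\sum_i\Big\langle\big(\sqrt{\tilde s_i}-\sqrt{u_i^*}\big)^2+\delta\tilde a_i\Big\rangle . \tag{13}$$
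For the buffer plans, the right side is at most $C\eta^2$. This bounds $L$ and $\langle|a|\rangle$. Moreover,
$$\sqrt{u_i^*}\,(\lambda_i-1)=\sqrt{\lambda_i}\big(\sqrt{\lambda_i\tilde s_i}-\sqrt{u_i^*/\lambda_i}\big)-\lambda_i\big(\sqrt{\tilde s_i}-\sqrt{u_i^*}\big),$$
so $\langle u_i^*(\lambda_i-1)^2\rangle\le C\eta^2$.

To remove the weight, choose $k$ such that $P^k$ has positive entries. Then $\mathbb E_tu^*_{i,t+k}\ge c$. Lemma 2, with $r$ a large constant, gives
$$c\langle(\lambda_{it}-1)^2\rangle\le2\langle u^*_{i,t+k}(\lambda_{i,t+k}-1)^2\rangle+C\langle(\lambda_{i,t+k}-\lambda_{it})^2\rangle\le C\eta^2.\qquad∎$$

### Proof of Theorem 2

Both parts use the following estimate. Let $S$ be adapted, with $S_{-1}=0$ and $S_t-S_{t-1}=\xi_t+\epsilon_t$. Suppose that $\xi$ is nondegenerate and $|\epsilon_t|\le C|\lambda_t-\mathbf 1|$.

Let $\chi=\sum_kP^k\xi$ and $Z_t=S_{t-1}+\chi_t$. Then $Z_{t+1}-Z_t$ is $\epsilon_t$ plus a bounded martingale difference. Its conditional variance $\sigma^2(z_t)$ has mean under $\pi$ equal to the asymptotic variance of $\xi$, which is positive. For $B\ge1$, Taylor's formula for $-\cos(Z/B)$ gives
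$$O(\delta)=\frac1B\langle\epsilon\sin(Z/B)\rangle+\frac1{2B^2}\langle(\sigma^2+\epsilon^2)\cos(Z/B)\rangle+O(B^{-3}).$$
Suppose that $C_1(1+\langle|S|\rangle)\le B\le C/\eta$, where $C_1$ is a sufficiently large constant. Since $\cos x\ge1-|x|$ and $\langle\epsilon^2\rangle\le C\eta^2$, the last two terms together are at least $c/B^2$. Also $\delta B^2\le C\eta$. Hence
$$|\langle\epsilon\sin(Z/B)\rangle|\ge c/B. \tag{14}$$

**Part 1.** Take $S=|a|$ and $\xi=|w|-|u^*|$. Then
$$\epsilon_t=|u_t^*|-p_t\cdot q_t=h(z_t,\mathbf 1)-h(z_t,1/\lambda_t).$$
Choose $B=C_1(1+\langle|a|\rangle)$, which is at most $C/\eta$. By (14) and (5),
$$c/B\le\langle|\epsilon|\rangle\le C\langle|\lambda-\mathbf 1|\rangle\le C\eta .$$
All three bounds in (6) follow.

**Part 2.** Take $S=a_1/\bar w_1-a_2/\bar w_2$ and $B=C/\eta$, with $\xi$ as in the statement. Let $\beta_t=\lambda_{1t}/\lambda_t$. By (b), $u_t$ is a subgradient of $h(z_t,\cdot)$ at $\beta_t$. Smoothness and boundedness give $|u_t-u_t^*|\le C|\beta_t-\mathbf 1|$. Therefore
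$$\epsilon_t=(1-1/\lambda_{1t})\varphi_t+O(|\beta_t-\mathbf 1|),\qquad\varphi=u_1^*/\bar w_1-u_2^*/\bar w_2 .$$
The function $\varphi$ has mean zero. Apply (2) with $\psi_t=(1-1/\lambda_{1t})\sin(Z_t/B)$. By Lemma 2 and (5), $\langle|\psi_{t+1}-\psi_t|\rangle\le C\sqrt\delta+C\eta^2=o(\eta)$. So (14) implies $\langle|\beta-\mathbf 1|\rangle\ge c\eta$.

The loss in one period is the Bregman divergence
$$|u^*|-|u|=h(z,\mathbf 1)-h(z,\beta)-u\cdot(\mathbf 1-\beta).$$
By homogeneity and the rank condition, the kernel of the Hessian at $\mathbf 1$ is spanned by $\mathbf 1$. So $h(z,\cdot)$ is strongly convex near $\mathbf 1$ on the hyperplane $\{\beta_1=1\}$. As $\beta$ is bounded, a fixed fraction of the segment from $\mathbf 1$ to $\beta$ lies in that neighborhood. The divergence is therefore at least $c|\beta-\mathbf 1|^2$, and $L\ge c\eta^2$.

By AM–GM, the CE has Nash welfare at most $1-L+O(\delta)$. The process $u^*$ has Nash welfare $1+O(\delta)$. ∎

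## B Omitted Results and Proofs, Section 3

### Proof of Theorem 3

**A concave dynamic program.** For $s\ge0$, define
$$F(z,s)=\inf_{y\in\mathbb R^n}\{h(z,e^{-y})+s\cdot y\}=|s|+\max_{u\in\mathcal U(z)}\sum_is_i\log\frac{u_i}{s_i}. \tag{15}$$
The equality follows from the minimax theorem, since $\mathcal U(z)$ is compact. The infimum is $-\infty$ if $s$ has a negative coordinate. On the orthant, $F(z,\cdot)$ is finite, concave, and upper semicontinuous, and hence continuous [23, Theorem 10.2]. We have $F(z,0)=0$, and taking $y=-\mathbf 1$ shows that $F(z,s)+|s|\le C$.

By the contraction principle, the equation
$$V(z,b)=\max_{s,a\ge0,\ s+a=b}\big\{F(z,s)+|s|+\gamma\,\mathbb EV(z',a+w(z'))\big\} \tag{16}$$
has a bounded solution on $b\ge0$ that is continuous, concave, and nondecreasing in $b$.

**Optimality conditions.** Fix a state with $b\ge w(z)$ and a maximizer $(s,a)$. Let $\mu\ge0$ be any supergradient of $V(z,\cdot)$ at $b$, and let $y=\mu-\mathbf 1$. By (16), $s$ maximizes $F(z,s')-y\cdot s'$ over $s'\ge0$, and $a$ maximizes $\gamma\,\mathbb EV(z',a'+w(z'))-\mu\cdot a'$ over $a'\ge0$.

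The first fact and conjugate duality show that $y$ attains the infimum in (15). So $s=e^{-y}u$ for some $u$ that maximizes $e^{-y}\cdot u$ over $\mathcal U(z)$. This $u$ attains the maximum in (15).

The second fact gives supergradients $\mu'$ at the successor states with $\mu\ge\gamma\mathbb E\mu'$. Equality holds in each coordinate where $a_i>0$.

**Differentiability and bounds.** Supergradients are bounded over states with $b\ge w(z)$, because $V$ is bounded and concave. If $s_i>0$, strict concavity of the logarithm determines $u_i$, and hence $\mu_i$. If $s_i=0$, then $a_i>0$ and $\mu_i=\gamma\mathbb E\mu_i'$. So the supremum, over these states, of the gap between the $i$th coordinates of two supergradients is at most $\gamma$ times itself. It is therefore zero. This proves differentiability and (8).

If $a_i=0$, then $\mu_i\le1+\log(\overline u/\underline w)$. Otherwise $\mu_i=\gamma\mathbb E\mu_i'$. Taking the supremum gives $\mu_i\le C$. Since $y_i\ge-1$, property (d) follows.

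**The min-max problem.** Let $(x_i)$ attain $u$, and let $p$ be supporting prices for $\lambda=e^y$. Markets clear, and (a) and (b) hold. By (3), any response to $p$ with savings $a'$ earns the follower at most
$$p\cdot q(z)+\mu\cdot(b-a')+\gamma\,\mathbb EV(z',a'+w(z')).$$
This bound is largest at $a'=a$, where it equals $V(z,b)$ and is attained by $(x_i)$.

Against other prices $p'$, the follower can save $a$ and spend each $s_i>0$ on a multiple of $x_i$. If one of these bundles is free, the follower's supremum is infinite. Otherwise the payoff exceeds $V(z,b)$ by
$$p'\cdot q(z)-|s|-\sum_{i:s_i>0}s_i\log\frac{p'\cdot x_i}{s_i}\ \ge\ p'\cdot q(z)-\sum_ip'\cdot x_i\ \ge\ 0 .$$
Thus $V$ solves (7), and these choices form a recSE. Any two bounded solutions of (7) satisfy $\|V-V'\|_\infty\le\gamma\|V-V'\|_\infty$, so they coincide. ∎

### Proof of Theorem 4

We first rewrite (16) as cost minimization. Let $\ell(z,s)=h(z,\mathbf 1)-F(z,s)\ge0$. Let $W(z,a)$ be the minimum of
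$$\mathbb E\sum_t\gamma^t\big(\ell(z_t,s_t)+\delta|a_t|\big)$$
over plans with $z_0=z$ and $a_{-1}=a$. Every plan satisfies $\sum_t\gamma^t|s_t|=|a|+\sum_t\gamma^t(|w_t|-\delta|a_t|)$. So $W(z,a)$ equals $|a|-V(z,a+w(z))$ plus a function of $z$.

It follows that $W$ is convex in $a$ and that the recSE attains the minimum. Write $W_t=W(z_t,\hat a_{t-1})$ and $g_t=\ell(z_t,\hat s_t)+\delta|\hat a_t|$. Then
$$W_t=g_t+\gamma\mathbb E_tW_{t+1},\qquad\nabla_aW(z_t,\hat a_{t-1})=-y_t,\qquad\nabla_aW\le\mathbf 1\ \text{ everywhere}.$$

We need two estimates on $\ell$. On an optimal path, $\ell=h(z,\mathbf 1)-h(z,e^{-y})-\hat s\cdot y$, where $h(z,e^{-y})=|\hat s|$ and $h(z,\mathbf 1)\ge\hat s\cdot e^y$. Hence
$$c\sum_i\hat s_iy_i^2\le\ell(z,\hat s)\le C|y|. \tag{17}$$
For $s$ in any fixed bounded set,
$$\ell(z,s)\le C\sum_i\big(\sqrt{s_i}-\sqrt{u_i^*(z)}\big)^2. \tag{18}$$
To see this, let $I=\{i:u_i^*(z)=0\}$. Give each buyer $i\in I$ a fraction $c's_i$ of the supply, with the constant $c'$ small enough that these fractions total at most $1/2$. Scale down the other buyers' static bundles to compensate. Then (15) gives
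$$\ell\le\sum_{i\notin I}\big(u_i^*-s_i+s_i\log(s_i/u_i^*)\big)+C\sum_{i\in I}s_i.$$
Each term of the first sum is at most $(s_i-u_i^*)^2/u_i^*$, which proves (18).

Throughout, let $T=\lceil\eta^{-2}\rceil$, and let $(\tilde s,\tilde a)$ be the buffer plan with $B=1/\eta$. Note that $\gamma^T\ge1/2$ and $|\tilde a_t|\le1/\eta$.

**Step 1: costs control marginal utilities.** Lemma 3 and (18) give $W(z,0)\le C/\eta$. So $\langle g\rangle\le C\eta^2$ and $\langle|\hat a|\rangle\le C/\eta$.

For $r\ge0$, let $\phi(y)=((|y|-r)^+)^2$ and $\phi_t=\phi(y_{it})$. Where $\hat a_{it}>0$, equation (8) gives $\mathbb E_ty_{i,t+1}=y_{it}+\delta\mu_{it}/\gamma$. On that event, convexity of $\phi$ gives
$$D\phi_t\le\delta\big(\phi(y_{it})-\mu_{it}\phi'(y_{it})\big)\le C\delta\,1\{|y_{it}|>r\}.$$
By (1), $\langle w_i\phi\rangle=\langle\hat s_i\phi\rangle+\langle\hat a_iD\phi\rangle$. Using (17), we obtain
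$$\big\langle((|y_i|-r)^+)^2\big\rangle\le C\big\langle g\,1\{|y_i|>r\}\big\rangle . \tag{19}$$
Taking $r=0$ gives $\langle|y|^2\rangle\le C\eta^2$. It remains to show that little of the cost is incurred while $|y_i|$ is large.

**Step 2: dependence on the shock.** Run the optimal policy from $(z,a)$ and from $(z',a)$ on independent chains, marking the second path with primes. The first time $\sigma$ at which the chains meet has geometric tails.

Spending is bounded, so $|\hat a_j-\hat a_j'|\le C(j+1)$. By (17), $g_j-g_j'\le C|y_j|+C\delta(j+1)$. By convexity, $W_\sigma-W_\sigma'\le C\sigma|y_\sigma|$. Optional stopping and Cauchy–Schwarz now give, for a constant $\omega<1$,
$$W(z,a)-W(z',a)\le C\delta+C\sum_{j\ge0}(j+1)\,\mathbb E\big[|y_j|1\{\sigma\ge j\}\big]\le C\delta+C\Big(\sum_{j\ge0}\omega^j\,\mathbb E|y_j|^2\Big)^{1/2}.$$
The right side is bounded. Also
$$\operatorname{Var}_tW_{t+1}\le\mathbb E_t\big(W_{t+1}-\min_{z'}W(z',\hat a_t)\big)^2\le C\delta^2+C\sum_j\omega^j\mathbb E_t|y_{t+1+j}|^2.$$
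For $\gamma>\sqrt\omega$, we conclude that
$$|W(z,a)-W(z',a)|\le C,\qquad\langle\operatorname{Var}_tW_{t+1}\rangle\le C\eta^2. \tag{20}$$

**Step 3: the initial state is nearly the best one.** Since $W(z,a)\ge\delta(|a|-C)$, the minimum $W_*\le C/\eta$ of $W$ is attained, say at $(z_*,a_*)$. The Bellman equation gives $W_*\ge\delta(|a_*|-C)+\gamma W_*$, so $|a_*|\le C/\eta$. We claim that
$$W(z,0)-W_*\le C\eta^{-1/2}. \tag{21}$$

Lemma 3, applied with $1/T$ in place of $\delta$, gives
$$\mathbb E\sum_{t<T}\big(\sqrt{\tilde s_{it}}-\sqrt{u_{it}^*}\big)^2\le C\log(1/\eta).$$
On every path, $\sum_{t<T}\tilde s_{it}\ge\underline wT-B\ge cT$.

For $0<d\le1$, we may multiply $\tilde s_{it}$ by adapted factors in $[1-d,1+d]$ during the first $T$ periods. This at most doubles the squares above and adds $Cd^2T$ to their sum. It lets buyer $i$ spend, or set aside, any prescribed extra amount up to $cdT$: use the extreme factor until that amount is reached.

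First take $d=C\eta^{1/2}$, and spend initial savings $a$ with $|a|\le2\eta^{-3/2}$. By (18),
$$W(z,a)\le C/\eta+Cd^2T+\delta T|a|\le C/\eta.$$
For $\alpha\ge0$ with $|\alpha|\le1/\eta$, convexity and (20) then give
$$W(z,a_*+\alpha)\le(1-\eta^{1/2})W(z,a_*)+\eta^{1/2}W(z,a_*+\eta^{-1/2}\alpha)\le W_*+C\eta^{-1/2}.$$
Next start from zero savings, take $d=C\eta$, and set aside $a_*$. The first $T$ periods cost at most $C\log(1/\eta)$ in expectation, and they end with savings $a_*+\tilde a_{T-1}$. This proves (21).

**Step 4: a weighted cost bound.** Let $Y_t=W_t-W_*\ge0$. We claim that $\langle gY\rangle\le C\eta^2$. All the averages below are finite, because savings grow at most linearly.

Put $m_t=\gamma\mathbb E_tY_{t+1}\ge0$, so that $Y_t-m_t=g_t-\delta W_*$. Expanding gives
$$Y_t^2-\gamma\mathbb E_tY_{t+1}^2=(g_t-\delta W_*)Y_t+m_t(g_t-\delta\mathbb E_tW_{t+1})-\gamma\operatorname{Var}_tW_{t+1}.$$
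The left side averages to $\delta\,\mathbb EY_0^2$, which is at most $C\eta^2$ by (21). Since $\nabla_aW\le\mathbf 1$, we have $W_{t+1}\le C/\eta+|\hat a_t|$, and so $g_t-\delta\mathbb E_tW_{t+1}\ge-C\eta^2$. Using $\langle m\rangle\le\langle Y\rangle$ and (20), we get a constant $C_2$ with
$$\langle gY\rangle\le C_2\eta^2\langle Y\rangle+C\eta^2 .$$

Where $g_t>2C_2\eta^2$, we have $C_2\eta^2Y_t\le g_tY_t/2$, which can be absorbed on the left. Elsewhere $|\hat a_{t-1}|\le C/\eta$, and convexity and (20) give
$$Y_t\le C+|y_t|\,|\hat a_{t-1}-a_*|\le C+C|y_t|/\eta .$$
This has average at most $C$, which proves the claim.

**Step 5: blocks of $T$ periods.** Let $G_t=\sum_{j=t}^{t+T-1}g_j$. The Bellman equation gives
$$\gamma^T\mathbb E_tG_t\le W_t-\gamma^TW_*\le Y_t+T\delta W_*\le Y_t+C.$$
Since $G_t^2\le2\sum_{j=t}^{t+T-1}g_jG_j$, Step 4 yields $\langle G^2\rangle\le CT\langle g(Y+1)\rangle\le C$.

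Let $\mathcal E_t$ be the event that $|y_{ij}|>r$ for some $j\in[t,t+T)$. By (8), $Z_k=y_{i,t+k}-C\delta k$ is a supermartingale, and it is within $C\eta$ of $y_{i,t+k}$ for $k\le T$. Doob's maximal inequality states that
$$x\Pr\big(\max_{k\le T}|Z_k|\ge x\big)\le\mathbb E|Z_0|+2\mathbb E|Z_T|.$$
Taking $x=r/2$ and averaging over $t$ gives $\langle1_{\mathcal E}\rangle\le C\eta/r$ when $r\ge C\eta$. For smaller $r$ this bound is trivial.

Finally, let $X_t=g_t1\{|y_{it}|>r\}$. For each $k<T$, we have $\langle X_t\rangle\le\delta\,\mathbb EG_0+\langle X_{t+k}\rangle$. Average over $k$, and use (21) and Cauchy–Schwarz:
$$\langle X\rangle\le\delta\,\mathbb EG_0+\frac1T\langle G1_{\mathcal E}\rangle\le C\eta^{5/2}+C\eta^2\sqrt{\eta/r}.$$
Since $y$ is bounded, we may assume that $r\le C$, and the second term then absorbs the first. Now (19) and the inequality $y^21\{|y|>2r\}\le4((|y|-r)^+)^2$ give (9). ∎
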